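# An elementary proof of rate optimality of the random walk Metropolis algorithm for heavy-tailed target distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamatani showed that, for heavy-tailed scale mixtures of normal distributions on $\mathbb R^d$, the Gaussian random walk Metropolis (RWM) algorithm is weakly consistent with rate $d^2$, and that no symmetric proposal achieves the rate $d^{2-\epsilon}$. We give a short, self-contained proof that uses no diffusion limit, Stein's method or isoperimetry. The main observation is that two independent draws $X$ and $X'$ from the target are both joined to $X+X'$ by $O(d)$ steps of a random walk comparable with the proposal. The proof removes the $\epsilon$, and it needs only continuity and positivity of the mixing density. We also recover the optimal rate $d$ for the Gaussian target.

**Keywords:** Markov chain; Consistency; Monte Carlo; Dirichlet form; Scale mixture

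## 1 Introduction

Markov chain Monte Carlo (MCMC) replaces an integral by an average along a Markov chain. In the random walk Metropolis (RWM) algorithm, the chain is obtained by accepting or rejecting the steps of a symmetric random walk. The user chooses the law of the steps. One would like to know how many iterations are needed in dimension $d$, and whether a good choice of this law can reduce that number.

The answer depends on the tail of the target distribution. For a class of product targets that includes the standard normal distribution, Roberts et al. [1997] found a diffusion limit on the time scale $d$. Andrieu et al. [2024] proved a spectral gap of order $d^{-1}$ for smooth strongly log-concave targets. For heavy-tailed targets, geometric ergodicity fails (Jarner and Hansen [2000]), and in fixed dimension a heavy-tailed proposal can improve the polynomial rate of convergence (Jarner and Roberts [2007]).

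Kamatani [2014] showed that there is no corresponding gain as $d\to\infty$. For scale mixtures such as the Student $t$-distribution, the Gaussian proposal has rate $d^2$, and no symmetric proposal has rate $d^{2-\epsilon}$ (Theorems 3.3 and 3.4 there; see also Kamatani [2020]). His proof of the first assertion goes through expansions by Stein's method, diffusion limits on two time scales, ergodicity of the limits and an averaging lemma. The second assertion uses normal approximation on the sphere, a drift estimate and Lenglart's inequality.

More recent work relies on weak Poincaré inequalities. Andrieu et al. [2023] derive them from isoperimetry and weak Cheeger inequalities. Qin [2026] combines inequalities for the components of a mixture with one for an auxiliary chain on the scales. For the $t$-distribution with $\nu$ degrees of freedom, this gives a mixing time bound of order $d^{2+2/\nu}$, compared with $d^3$ from the former approach when $\nu>2$ (see Section 1.2 of Qin [2026]). Andrieu and Power [2026] take an inequality for the Langevin diffusion as input and transfer it to the chain by smoothing.

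In this paper we prove Kamatani's theorem directly. For the rate $d^2$, we compare the values of a function at two independent draws $X,X'$ with its value at $X+X'$, using only the triangle inequality and Hölder's inequality. For optimality, we observe that reversibility makes the drift estimate unnecessary. The deepest result we use without proof is the spectral theorem. The origin of each ingredient is recorded in Section 3.3.

Section 2 gives the setting and two lemmas on ergodic averages. The results are stated in Section 3. The main one, Theorem 3.1, is proved in Sections 4.1–4.3. Section 4.4 treats the Gaussian target and is not needed for the main theorem.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|_\infty$ for the sup norm, and $\phi_y$ for the density of $N_d(0,yI_d)$. We abbreviate $\mathbb E[Z1_A]$ to $\mathbb E[Z;A]$. All functions are Borel measurable.

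## 2 High-dimensional setting

### 2.1 The target distribution

Fix a probability measure $Q$ on $(0,\infty)$, not depending on $d$. The target $P_d$ has the density
$$p_d(x)=\int_0^\infty\phi_y(x)\,Q(dy).$$
Throughout, $(X,Y)$ is a pair with $Y\sim Q$ and $X\mid Y\sim N_d(0,YI_d)$, so that $X\sim P_d$. The pair $(X',Y')$ is an independent copy. The Gaussian target corresponds to $Y\equiv1$. In the heavy-tailed case we assume the following.

**Assumption 1.** $Q$ has a density $q$ that is continuous and strictly positive on $(0,\infty)$.

This is weaker than Assumption 1 of Kamatani [2014], which also requires two derivatives and decay at $0$ and $\infty$. It covers the Student $t$-distributions and the rotationally symmetric stable distributions of index less than $2$.

### 2.2 The RWM chain and its Dirichlet form

Let $\mathcal S_d$ be the set of probability measures on $\mathbb R^d$ that are invariant under $w\mapsto-w$. For $S_d\in\mathcal S_d$, the chain $(X_m^d)_{m\ge0}\sim\mathrm{RWM}(P_d,S_d)$ starts from $X_0^d\sim P_d$. From the state $x$ it draws $w\sim S_d$ and moves to $x+w$ with probability $\min\{1,p_d(x+w)/p_d(x)\}$; otherwise it stays at $x$. We write $W$ for a variable with law $S_d$ independent of $(X,Y,X',Y')$.

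The measure $\min\{p_d(x),p_d(x+w)\}\,dx\,S_d(dw)$ is invariant under $(x,w)\mapsto(x+w,-w)$. Hence the chain is reversible, and its transition operator $\Pi_d$ is a self-adjoint contraction of $L^2(P_d)$. The Dirichlet form of a bounded function $u$ is
$$
\begin{aligned}
\mathcal E_d(u)&=P_d\big(u\,(I-\Pi_d)u\big)=\tfrac12\,\mathbb E\big[(u(X_1^d)-u(X_0^d))^2\big]\\
&=\tfrac12\iint (u(x+w)-u(x))^2\min\{p_d(x),p_d(x+w)\}\,dx\,S_d(dw).
\end{aligned}\tag{2.1}
$$

### 2.3 Weak consistency

For $E\subset\{1,\dots,d\}$ let $\pi_E(x)=(x_i)_{i\in E}$. Consider the property
$$\frac1{M_d}\sum_{m=0}^{M_d-1}f_d(X_m^d)-P_d(f_d)=o_{\mathbb P}(1)\quad\text{whenever } M_d\to\infty\text{ and }M_d/T_d\to\infty.\tag{2.2}$$

**Definition 1** (Kamatani [2014]). $\mathrm{RWM}(P_d,S_d)$ is *weakly consistent with rate $T_d$* if (2.2) holds for $f_d=f\circ\pi_{E_d}$, for every $k\in\mathbb N$, every bounded continuous $f:\mathbb R^k\to\mathbb R$ and every sequence of $k$-element sets $E_d\subset\{1,\dots,d\}$. It is *weakly consistent with rate $T_d$ with respect to* $r_d:\mathbb R^d\to\mathbb R$ if (2.2) holds for $f_d=f\circ r_d$, for every bounded continuous $f:\mathbb R\to\mathbb R$.

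Put
$$V_d(f,M)=\operatorname{Var}\Big(\frac1M\sum_{m=0}^{M-1}f(X_m^d)\Big).$$
For uniformly bounded $f_d$, the convergence in (2.2) is equivalent to $V_d(f_d,M_d)\to0$. The next two lemmas relate this variance to the Dirichlet form, one in each direction.

**Lemma 2.1.** *If $\|f\|_\infty\le1$ and $M\in\mathbb N$, there is a function $u$ such that*
$$\|u\|_\infty\le1,\qquad\mathcal E_d(u)\le4/M,\qquad V_d(f,M)\le\mathbb E|u(X)-u(X')|.$$

*Proof.* Take $u=M^{-2}\sum_{i,j=0}^{M-1}\Pi_d^{|i-j|}f$, so that $\|u\|_\infty\le1$. Expanding the variance gives
$$V_d(f,M)=\operatorname{Cov}(f(X),u(X))=\mathbb E\big[f(X)(u(X)-u(X'))\big],$$
which proves the last inequality. In $(I-\Pi_d)u$, the sums over $j\le i$ and over $j>i$ both telescope for each $i$. Thus $\|(I-\Pi_d)u\|_\infty\le4/M$, and $\mathcal E_d(u)\le4/M$ by (2.1). $\square$

**Lemma 2.2.** *Let $\tau_d\to\infty$, and let $f_d,h_d$ be functions bounded by $1$ in absolute value such that*
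$$\mathcal E_d(h_d)=O(1/\tau_d),\qquad\liminf_{d\to\infty}\operatorname{Cov}(f_d(X),h_d(X))>0.$$
*If $f_d$ satisfies (2.2), then $\liminf_{d\to\infty}T_d/\tau_d>0$.*

*Proof.* Since $1-\lambda^m\le m(1-\lambda)$ for $\lambda\in[-1,1]$, the spectral theorem gives
$$\mathbb E\big[(h_d(X_m^d)-h_d(X_0^d))^2\big]=2P_d\big(h_d(I-\Pi_d^m)h_d\big)\le2m\,\mathcal E_d(h_d).\tag{2.3}$$
So replacing $h_d(X_m^d)$ by $h_d(X_0^d)$ in $\operatorname{Cov}(f_d(X_m^d),h_d(X_m^d))$ changes it by at most $(2m\mathcal E_d(h_d))^{1/2}$. Averaging over $0\le m<M$ and using the Cauchy–Schwarz inequality, we obtain
$$\operatorname{Cov}(f_d(X),h_d(X))\le V_d(f_d,M)^{1/2}+\big(2M\mathcal E_d(h_d)\big)^{1/2}.$$
Suppose that $T_d/\tau_d\to0$ along a subsequence. Take $M_d=\lceil\sqrt{(T_d+1)\tau_d}\,\rceil$ on the subsequence and $M_d=\lceil d(T_d+1)\rceil$ elsewhere. Then (2.2) applies, and both terms on the right tend to $0$ along the subsequence. This is a contradiction. $\square$

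## 3 Main results

### 3.1 Optimal rate for heavy-tailed target distributions

Fix $l>0$. For $\delta\in(0,1)$ let $K(\delta)=[\delta,\delta^{-1}]$. The first proposition says that, under the Gaussian proposal, a bounded function whose Dirichlet form is $o(d^{-2})$ is nearly constant.

**Proposition 3.1.** *Suppose that Assumption 1 holds and $S_d=N_d(0,l^2I_d/d)$. For each $\delta\in(0,1)$ there is a constant $C=C(\delta,l,q)$ such that, for $d\ge12l^2/\delta$ and $\|u\|_\infty\le1$,*
$$\mathbb E|u(X)-u(X')|\le C\,d\,\mathcal E_d(u)^{1/2}+4Q(K(\delta)^c).$$

The second says that the radius moves slowly under every proposal.

**Proposition 3.2.** *Let $Q$ and $S_d\in\mathcal S_d$ be arbitrary and let $d\ge6$. Suppose that $h(x)=\psi(\log\|x\|^2)$ for $x\ne0$, where $\psi$ is bounded and $L$-Lipschitz. Then*
$$\mathcal E_d(h)\le\frac{3L^2}{(d-3)(d-5)}.$$

Combined with Lemmas 2.1 and 2.2, they give the main theorem. It contains Theorems 3.3 and 3.4 of Kamatani [2014].

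**Theorem 3.1.** *Suppose that Assumption 1 holds, and let $r_d(x)=\|x\|^2/d$.*

1. *For $S_d=N_d(0,l^2I_d/d)$, $\mathrm{RWM}(P_d,S_d)$ is weakly consistent with rate $d^2$ in both senses of Definition 1. In fact $\sup_{\|f\|_\infty\le1}V_d(f,M_d)\to0$ whenever $M_d/d^2\to\infty$.*
2. *Let $S_d\in\mathcal S_d$ be any sequence. If $\mathrm{RWM}(P_d,S_d)$ is weakly consistent with rate $T_d$ in either sense, then $\liminf_{d\to\infty}T_d/d^2>0$. In particular $T_d/d^{2-\epsilon}\to\infty$ for every $\epsilon>0$.*

### 3.2 Optimal rate for the Gaussian target distribution

When the scale is not random, the factor $d$ in Proposition 3.1 improves to $d^{1/2}$.

**Proposition 3.3.** *Let $P_d=N_d(0,I_d)$ and $S_d=N_d(0,l^2I_d/d)$. There is a constant $C=C(l)$ such that, for $d\ge12l^2$ and bounded $u$,*
$$\mathbb E|u(X)-u(X')|\le C\,d^{1/2}\,\mathcal E_d(u)^{1/2}.$$

From this we recover Theorems 3.1 and 3.2 of Kamatani [2014] as well.

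**Theorem 3.2.** *Let $P_d=N_d(0,I_d)$ and $r_d(x)=\sqrt d\,(\|x\|^2/d-1)$. For $S_d=N_d(0,l^2I_d/d)$, $\mathrm{RWM}(P_d,S_d)$ is weakly consistent with rate $d$ in both senses of Definition 1. For any sequence $S_d\in\mathcal S_d$, a rate $T_d$ in either sense satisfies $\liminf_{d\to\infty}T_d/d>0$.*

### 3.3 Discussion

- Proposition 3.1 is an $L^1$ form of a weak Poincaré inequality (Röckner and Wang [2001]). Its proof is a path argument in the tradition of Diaconis and Stroock [1991] and Sinclair [1992]. Our contribution is the choice of the path $X\to X+X'\leftarrow X'$. Adding Gaussian noise to a scale mixture only translates the mixing density, so the points on the path have laws dominated by a constant multiple of the target, once the scales are restricted to $K(\delta)$.

- Inequality (4.1) below, which compares the Dirichlet form of a mixture with those of its components, is known. See Madras and Randall [2002], Lee and Santana-Gijzen [2024] and Proposition 8 of Qin [2026].

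- The idea of Proposition 3.2, that by reversibility only inward moves need to be estimated, is Kamatani's. It appears in Section 4.2 of Kamatani [2014], and the same chi-squared ratio appears in the proof of Proposition 3.2 of the later revision. In both versions it is accompanied by a drift estimate, which costs the factor $d^\epsilon$. We replace that estimate by (2.3), the Markov type inequality of Ball [1992].

- Proposition 3.3 combines the rotation argument of Maurey and Pisier (see Pisier [1986]) with a smoothing step of the kind used by Andrieu and Power [2026]. It also follows from the spectral gap bound of Andrieu et al. [2024]. We include a proof to keep the paper self-contained.

- We do not reprove the diffusion limits that serve as intermediate steps in Kamatani [2014]. They carry information beyond the rate, such as the dependence of the limiting speed on $l$.

## 4 Proofs

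For the Gaussian proposal we write $s=l^2/d$, so that $W$ has the density $\phi_s$.

### 4.1 Proof of Proposition 3.1

We first show that the Dirichlet form controls a proposed step, whether or not it is accepted. The exponent $4/3$ is needed only in Section 4.4.

**Lemma 4.1.** *Let $Q$ be arbitrary, $S_d=N_d(0,sI_d)$, $\delta>0$ and $d\ge12l^2/\delta$. For bounded $u$, put $D=u(X+W)-u(X)$. Then*
$$\mathbb E\big[|D|;Y\ge\delta\big]\le\mathbb E\big[|D|^{4/3};Y\ge\delta\big]^{3/4}\le C_0\,\mathcal E_d(u)^{1/2},$$
*where $C_0=\sqrt2\,(1+e^{6l^2/\delta})^{1/4}$.*

*Proof.* The first inequality is Jensen's. Let $\beta=\min\{1,\phi_Y(X+W)/\phi_Y(X)\}$. Since
$$\int\min\{\phi_y(x),\phi_y(x+w)\}\,Q(dy)\le\min\{p_d(x),p_d(x+w)\},$$
formula (2.1) gives
$$\mathbb E[\beta D^2]\le2\mathcal E_d(u).\tag{4.1}$$
For $y\ge\delta$ we have $6s/y\le1/2$. Integrating first over $X$ and then over $W$,
$$
\begin{aligned}
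\mathbb E[\beta^{-2}\mid Y=y]&\le1+\mathbb E\big[e^{(2\langle X,W\rangle+\|W\|^2)/y}\mid Y=y\big]\\
&=1+\mathbb E\big[e^{3\|W\|^2/y}\big]=1+(1-6s/y)^{-d/2}\le1+e^{6l^2/\delta}.
\end{aligned}
$$
The claim follows from Hölder's inequality,
$$\mathbb E[|D|^{4/3};Y\ge\delta]\le\mathbb E[\beta D^2]^{2/3}\,\mathbb E[\beta^{-2};Y\ge\delta]^{1/3}.\qquad\square$$

*Proof of Proposition 3.1.* Write $K=K(\delta)$ and $A=\{Y\in K,\,Y'\in K\}$, so that $\mathbb P(A^c)\le2Q(K^c)$. On $A$, compare both $u(X)$ and $u(X')$ with $u(X+X')$. By symmetry,
$$\mathbb E|u(X)-u(X')|\le2\,\mathbb E\big[|u(X+X')-u(X)|;A\big]+4Q(K^c).\tag{4.2}$$

Condition on $Y'=t\in K$, and put $n=\lceil t/s\rceil$ and $s'=t/n$. We may then write $X'=G_1+\dots+G_n$, where the $G_j$ have the density $\phi_{s'}$ and are independent of each other and of $(X,Y)$. The walk $Z_j=X+G_1+\dots+G_j$ leads from $Z_0=X$ to $Z_n=X+X'$. We compare each of its steps with the step from $X$ to $X+W$.

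For the increment, $1\le s/s'\le1+s/\delta$, so that
$$\phi_{s'}\le(s/s')^{d/2}\phi_s\le e^{l^2/(2\delta)}\phi_s.$$
For the position, let $R<\infty$ be the ratio of the maximum to the minimum of $q$ on $[\delta,2/\delta]$. This interval contains both $K$ and $K+js'$ for $0\le j\le n$. Hence the law of $Z_j$, restricted to the event $\{Y\in K\}$, has the density
$$\int_K\phi_{y+js'}(x)\,q(y)\,dy\le R\int_\delta^\infty\phi_y(x)\,q(y)\,dy.$$
The last integral is the density of $X$ restricted to $\{Y\ge\delta\}$. Since $G_{j+1}$ is independent of $(Z_j,Y)$, the two comparisons give, for $0\le j<n$,
$$\mathbb E\big[|u(Z_{j+1})-u(Z_j)|;Y\in K\big]\le Re^{l^2/(2\delta)}\,\mathbb E\big[|u(X+W)-u(X)|;Y\ge\delta\big].$$
Now apply Lemma 4.1, sum over the $n\le1+d/(\delta l^2)$ steps, and integrate over $t\in K$ with respect to $Q$. We obtain
$$\mathbb E\big[|u(X+X')-u(X)|;A\big]\le\Big(1+\frac d{\delta l^2}\Big)Re^{l^2/(2\delta)}C_0\,\mathcal E_d(u)^{1/2}.$$
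Together with (4.2), this proves the claim. $\square$

### 4.2 Proof of Proposition 3.2

Let $B=\{\|X+W\|\le\|X\|,\ W\ne0\}$. The pair $(X_0^d,X_1^d)$ is exchangeable, and $X_1^d$ is either $X_0^d$ or the proposed point. Hence, for every bounded $h$,
$$\mathcal E_d(h)\le\mathbb E\big[(h(X_1^d)-h(X_0^d))^2;\|X_1^d\|\le\|X_0^d\|\big]\le\mathbb E\big[(h(X+W)-h(X))^2;B\big].\tag{4.3}$$
On $\{W\neq0\}$, put $\xi=\langle X,W\rangle/\|W\|$ and $\rho^2=\|X\|^2-\xi^2$. Then
$$\|X\|^2=\rho^2+\xi^2,\qquad\|X+W\|^2=\rho^2+(\xi+\|W\|)^2.\tag{4.4}$$
Therefore, almost surely on $B$,
$$0\le\log\|X\|^2-\log\|X+W\|^2\le\log(1+\xi^2/\rho^2)\le\xi^2/\rho^2.$$
Given $Y$ and $W\ne0$, the variables $\xi^2/Y$ and $\rho^2/Y$ are independent and chi-squared with $1$ and $d-1$ degrees of freedom. Thus (4.3) gives
$$\mathcal E_d(h)\le L^2\,\mathbb E\big[(\chi_1^2)^2\big]\,\mathbb E\big[(\chi_{d-1}^2)^{-2}\big]=\frac{3L^2}{(d-3)(d-5)}.\qquad\square$$

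### 4.3 Proof of Theorem 3.1

For the first part, Lemma 2.1 and Proposition 3.1 give, for $d\ge12l^2/\delta$,
$$\sup_{\|f\|_\infty\le1}V_d(f,M_d)\le\frac{2Cd}{\sqrt{M_d}}+4Q(K(\delta)^c).$$
Let $d\to\infty$ and then $\delta\to0$.

For the second part, take $h_d(x)=e^{-|r_d(x)|/2}$. It corresponds to $\psi(t)=\exp(-e^t/(2d))$, which is $1$-Lipschitz because $ze^{-z}\le1$. By Proposition 3.2, $\mathcal E_d(h_d)=O(d^{-2})$.

The law of large numbers gives $\mathbb E|h_d(X)-e^{-Y/2}|\to0$. The function $f_d(x)=\cos x_1$ satisfies $\mathbb E[f_d(X)\mid Y]=e^{-Y/2}$. Hence, both for this $f_d$ and for $f_d=h_d$,
$$\operatorname{Cov}(f_d(X),h_d(X))\to\operatorname{Var}(e^{-Y/2})>0.$$
The first choice is a test function for weak consistency, and the second is one for weak consistency with respect to $r_d$. In either case Lemma 2.2 applies with $\tau_d=d^2$. $\square$

### 4.4 Proof of Proposition 3.3 and Theorem 3.2

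*Proof of Proposition 3.3.* Put
$$v(x)=\mathbb E[u(x+W)],\qquad g(x)=\mathbb E\big[|u(x+W)-u(x)|^{4/3}\big]^{3/4}.$$
Then $|u-v|\le g$. By Jensen's inequality and Lemma 4.1 with $\delta=1$, we have $\mathbb E[g(X)]\le C_0\mathcal E_d(u)^{1/2}$. The function $v$ is smooth, and for a unit vector $e$, Hölder's inequality gives
$$\langle e,\nabla v(x)\rangle=s^{-1}\mathbb E\big[\langle e,W\rangle(u(x+W)-u(x))\big]\le s^{-1}(3s^2)^{1/4}g(x).$$
Thus $\|\nabla v\|\le2s^{-1/2}g$.

Let $X_\theta=X\cos\theta+X'\sin\theta$. For each $\theta$, the vector $X_\theta$ and its derivative $\dot X_\theta$ are independent and standard normal. Hence
$$\mathbb E|v(X)-v(X')|\le\int_0^{\pi/2}\mathbb E|\langle\nabla v(X_\theta),\dot X_\theta\rangle|\,d\theta\le\frac\pi2\,\mathbb E\|\nabla v(X)\|.$$
Altogether, $\mathbb E|u(X)-u(X')|\le(2+\pi\sqrt d/l)\,C_0\,\mathcal E_d(u)^{1/2}$. $\square$

*Proof of Theorem 3.2.* For the Gaussian proposal and large $d$, Lemma 2.1 and Proposition 3.3 give $V_d(f,M)\le2C(d/M)^{1/2}$ whenever $\|f\|_\infty\le1$. This is the first claim.

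For the second claim we use Lemma 2.2 with $\tau_d=d$ and $f_d=h_d$. Let $\kappa(z)=\max\{-1,\min\{z,1\}\}$.

For consistency with respect to $r_d$, take $h_d=\kappa\circ r_d$. It corresponds to $\psi(t)=\kappa((e^t-d)/\sqrt d)$, which is $(\sqrt d+1)$-Lipschitz. So $\mathcal E_d(h_d)=O(d^{-1})$ by Proposition 3.2. The variance of $h_d(X)$ has a positive limit, since $r_d(X)$ converges in law to $N(0,2)$.

For the coordinates, let $\kappa_i(x)=\kappa(x_i)$. By (4.4), $\|W\|\le2|\xi|$ on $B$. So (4.3) gives
$$\sum_{i=1}^d\mathcal E_d(\kappa_i)\le\mathbb E\big[\|W\|^2;B\big]\le4.$$
Choose $i_d$ with $\mathcal E_d(\kappa_{i_d})\le4/d$, and take $E_d=\{i_d\}$ and $h_d=\kappa_{i_d}$. The variance of $h_d(X)$ is a positive constant, so Lemma 2.2 applies in this case too. $\square$
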